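# How GMRES discovers a Jordan block

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Vorst and Vuik observed that a Jordan block of size three produces three bulges in the GMRES reduction factors, with one Ritz value arriving at each. We ask why the Ritz values come separately, and where they lie in the meantime.

For a block of size $m$ we answer these questions up to an explicit error parameter. At step $k$ this parameter is $O(1/k)$ if the eigenvalue is nonzero and separated from the field of values of the rest of the operator, so the results concern blocks that are found late. The Krylov subspace then absorbs the Jordan chain one vector at a time, and the residual norm obeys a two-sided formula through all stages. In a window before the $(j+1)$-st arrival, and under a nondegeneracy condition, the $j$ Ritz values already present are asymptotically the rescaled poles of the $[m-1-j/j]$ Padé approximant of the exponential.

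If the Arnoldi polynomials of the remaining operator have nondegenerate ratio asymptotics, and the block's share of the initial residual tends to zero, the block produces exactly $m$ bulges. They have the same explicit shape and are logarithmically spaced.

## Introduction

Van der Vorst and Vuik [15] proved that GMRES [12] can be compared with a process from which a Jordan block of size $m$ is absent, once $m$ Ritz values are close to its eigenvalue $\lambda$. Their experiment with $m=3$ ([15]: Figure 4) shows more than this theorem explains. The three Ritz values arrive at different times, and each arrival causes its own bulge. Since the three eigenvalues are equal, it is not clear what orders these events, or what happens between them.

We describe these intermediate stages. At step $k$ the iteration resolves the neighbourhood of $\lambda$ on a length scale $1/|t|$, where $t$ is typically of order $k$. When this scale is small in the sense of Definition 3, the weights with which successive vectors of the Jordan chain enter the Krylov subspace differ by factors of order at least $|t|^2$. This separates the arrivals.

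The same analysis locates the Ritz values. Under the conditions of Theorem 4, the $j<m$ Ritz values $\theta_1,\dots,\theta_j$ near $\lambda$ are related to the others by

$$(\theta_i-\lambda)\sum_{l>j}\frac1{\theta_l-\lambda}\approx\zeta_{j,i},\qquad i=1,\dots,j,$$

where the $\zeta_{j,i}$ are the poles of the $[m-1-j/j]$ Padé approximant of $e^{-\zeta}$. The right-hand side depends only on $m$ and $j$. For $m=3$ it is $-2$ in the first stage and $-1\pm\mathrm i$ in the second.

Later superlinear bounds use harmonic Ritz values [4], [5], the minimal polynomial of the outliers [3], or invariant subspaces [14]. Nearly dependent eigenvectors are treated in [13], and convergence to defective invariant subspaces in [1]. These are upper bounds. Exact residual expressions are known for a single Jordan block [7], [8] and in terms of a full Jordan basis [10]. To our knowledge, none of these works separates the $m$ stages or locates the intermediate Ritz values. Some quantitative hypothesis is unavoidable, since Ritz values can otherwise be prescribed freely [6].

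There are also precedents outside the GMRES literature. The $1/k$ convergence of the power method at a defective eigenvalue is classical [16]. For discrete Sobolev orthogonal polynomials with fixed masses, which correspond to our final stage, asymptotics are given in [9] by a method of Gonchar. Our use of ratio asymptotics follows that tradition. Zeros that arrive one at a time are known for positive varying weights, where the local model consists of Freud polynomials [2].

Section 1 fixes the notation and gives three lemmas. Section 2 contains the general theorems, whose constants depend only on $m$. In Section 3 we compute the bulges for a class of model problems. Arithmetic is exact throughout.

## 1 Definitions and Preliminaries

Let $A$ be a complex matrix, or a bounded operator on a Hilbert space, and let $r_0$ be the initial residual. We write $\Pi_k$ for the polynomials of degree at most $k$, and $W(\cdot)$ for the field of values. Let $p_k\in\Pi_k$ minimize $\|p(A)r_0\|$ subject to $L(p)=1$. We treat two functionals $L$ together.

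* **Case G:** $L(p)=p(0)$. Then $r_k=p_k(A)r_0$ is the GMRES residual, and the zeros of $p_k$ are the harmonic Ritz values.
* **Case F:** $L(p)$ is the coefficient of $z^k$. Then the zeros of $p_k$ are the Ritz values, and $p_k$ is a multiple of the FOM polynomial whenever the latter exists.

**Definition 1** *Let $r_0=w+u$. The vector $w$ has minimal polynomial $\pi(z)=\prod_{i=1}^m(z-\lambda_i)$ and generates the invariant subspace $\mathcal X$. The vector $u$ lies in a closed invariant subspace $\mathcal Y$, whose minimal angle with $\mathcal X$ is $\vartheta>0$. Put $B=A|_{\mathcal Y}$. Fix $\lambda$ and $d>0$ such that $\|(B-\lambda)y\|\ge d\|y\|$ on $\mathcal Y$, with $\lambda\neq0$ in case G. Put $\delta=\max_i|\lambda_i-\lambda|$.*

*Let $w_0=w$ and $w_a=(A-\lambda_a)w_{a-1}$. Define $\mathcal X_0=\{0\}$ and*

$$\mathcal X_j=\operatorname{span}\{w_{m-j},\dots,w_{m-1}\},\qquad \omega_j=\operatorname{dist}(w_{m-j},\mathcal X_{j-1}),\qquad \nu=\min_{1\le j<m}\frac{\omega_j}{\|w_{m-j-1}\|},$$

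*with $\nu=\infty$ if $m=1$. Let $x_1,\dots,x_m$ be the Gram–Schmidt orthonormalization of $w_{m-1},\dots,w_0$.*

The spaces $\mathcal X_j$ are invariant. An exact Jordan block at $\lambda$ has $\delta=0$. If it is in standard form and $w$ is a multiple of its last unit vector, then $\nu=1$. Since $\omega_{j+1}\le\|w_{m-j-1}\|\le\omega_j/\nu$, we have

$$\omega_{m-a}\le\|w_a\|\le\nu^{-(m-j-a)}\omega_j\qquad(a<m-j).\tag{1}$$

Fix $k>m$ such that $u,Bu,\dots,B^ku$ are linearly independent. We give $\Pi_k$ the inner product $\langle p,q\rangle=\langle p(B)u,q(B)u\rangle$. Let $s$ denote the polynomial $z-\lambda$, and put $\mathcal F_j=s^j\Pi_{k-j}$. Note that $\|p/s\|\le\|p\|/d$ for $p\in\mathcal F_1$.

**Definition 2** *For $0\le j\le m$, let $g_j$ minimize $\|s^jg\|$ over $g\in\Pi_{k-j}$ with $g(\lambda)=1$. Put*

$$\rho_j=\|s^jg_j\|,\qquad e_j=s^jg_j/\rho_j,\qquad R_j=\min\{\|p\|:p\in\mathcal F_j,\ L(p)=1\}.$$

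*Write $g_0=\prod_{i=1}^k(1-\mu_is)$, and put $t=\sum\mu_i$ and $T=\sum|\mu_i|$.*

These quantities do not involve $w$. The polynomial $e_j$ is a unit vector spanning $\mathcal F_j\ominus\mathcal F_{j+1}$, and $1/R_j$ is the norm of $L$ on $\mathcal F_j$. Hence

$$|L(e_j)|^2=R_j^{-2}-R_{j+1}^{-2}\qquad(j<m).\tag{2}$$

In case G, $R_j$ is the residual norm after $k-j$ GMRES steps for $B$, started with $(I-B/\lambda)^ju$.

**Definition 3** *For $t\ne0$ the error parameter is*

$$\varepsilon=\max\Big\{\frac{T}{d|t|^2},\ \frac1{\nu|t|},\ \delta|t|\Big\}.$$

*We put $\hat\varepsilon=\varepsilon$ in case F and $\hat\varepsilon=\max\{\varepsilon,1/|t\lambda|\}$ in case G. The weights of the chain are*

$$\tau_j=\frac{(j-1)!}{(m-j)!}\,\frac{|t|^{m+1-2j}\,\omega_j}{\rho_{j-1}}\quad(1\le j\le m),\qquad\tau_{m+1}=0.$$

Note that $1/(d|t|)\le\varepsilon$, and that rescaling $w$ or $u$ does not change $\varepsilon$. **In Sections 1 and 2, all $O$-constants depend only on $m$, and $c$ denotes a sufficiently small positive constant depending only on $m$.**

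**Lemma 1** *Let $|z-\lambda|\le d/2$.*

1. *We have $|\mu_i|\le1/d$, and $\rho_{j+1}\ge d\rho_j$ for $j<m$.*
2. *For $j<m$, $g_{j+1}(z)=g_j(z)\big(1+O(|z-\lambda|/d)\big)$.*
3. *For $j\le m$ and $p\in\mathcal F_{j+1}$, $|p(z)|\le 2d^{-1}|z-\lambda|\,|e_j(z)|\,\|p\|$.*
4. *We have $|t|\ge k\operatorname{dist}(\lambda,W(B))/\|B-\lambda\|^2$.*

**Proof:** Define $G_j$ on $\mathcal F_{j+1}$ by dividing by $s$ and projecting orthogonally onto $\mathcal F_{j+1}$. Then $\|G_j\|\le1/d$. Also $G_js^{j+1}=s^j-s^jg_j$, and $G_js^{i+1}=s^i$ for $i>j$. Thus $G_j$ is a companion matrix in this basis, and

$$g_j(z)=\det(I-(z-\lambda)G_j).$$

In particular, the $\mu_i$ are the eigenvalues of $G_0$. Together with $\rho_j\le\|s^jg_{j+1}\|\le\rho_{j+1}/d$, this gives part 1.

The operator $G_{j+1}$ is the compression of $G_j$ to the orthogonal complement of $e_{j+1}$. By Cramer's rule,

$$g_{j+1}(z)/g_j(z)=\langle(I-(z-\lambda)G_j)^{-1}e_{j+1},e_{j+1}\rangle,$$

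which gives part 2.

For part 3, write $p=(I-(z-\lambda)G_j)q$, so that $\|q\|\le2\|p\|$. Evaluating $q/s=G_jq+\langle q/s,e_j\rangle e_j$ at $z$ gives $p(z)=(z-\lambda)\langle q/s,e_j\rangle e_j(z)$.

Finally, compute $t=\operatorname{tr}G_0$ in an orthonormal basis. It is a sum of $k$ terms $\langle y,(B-\lambda)y\rangle$ with $\|(B-\lambda)y\|=1$. Since $W(B)$ is convex, after a common rotation each term has real part at least $\operatorname{dist}(\lambda,W(B))\|y\|^2$, provided this distance is positive. This proves part 4. □

By part 1, $T\le k/d$. Thus, if $\delta=0$ and $\lambda$ has positive distance from $W(B)$, part 4 bounds $k\hat\varepsilon$ independently of $k$ and of the dimension.

We use the local variable $\zeta=t(z-\lambda)$, always with $|\zeta|\le m^2$. If $\varepsilon\le c$, then $\log g_0=-\zeta+O(\sum|\mu_i/t|^2)$, and $\sum|\mu_i/t|^2\le\varepsilon$. By part 2,

$$g_j(z)=e^{-\zeta}+O(\varepsilon)\qquad(0\le j\le m).\tag{3}$$

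**Lemma 2** *For $j<m$ we have $\rho_j/R_j\le3\hat\varepsilon|t|\,\rho_{j+1}/R_{j+1}$.*

**Proof:** Put $h=s^jg_{j+1}$. In case F, $L(h)=0$. In case G, $|L(h)|=\rho_{j+1}|e_{j+1}(0)|/|\lambda|$. In both cases $|L(h)|\le\hat\varepsilon|t|\rho_{j+1}/R_{j+1}$.

The projection of $h$ onto $\mathcal F_{j+1}$ is $h-\rho_je_j$, and its norm is at most $\rho_{j+1}/d$. Therefore

$$\rho_j|L(e_j)|\le(\hat\varepsilon|t|+1/d)\rho_{j+1}/R_{j+1}.$$

Now use $1/R_j\le|L(e_j)|+1/R_{j+1}$, $\rho_j\le\rho_{j+1}/d$ and $1/d\le\hat\varepsilon|t|$. □

For $0\le j\le m$, define the monic Laguerre polynomials with parameter $-m$ by

$$Q_j(\zeta)=(-1)^j\zeta^me^{\zeta}\frac{d^j}{d\zeta^j}\big(\zeta^{j-m}e^{-\zeta}\big).$$

In particular $Q_1=\zeta+m-1$ and $Q_m=\zeta^m$. The following facts are classical.

**Lemma 3** *Let $j<m$. In the Taylor series of $e^{-\zeta}Q_j(\zeta)$, the coefficients of $\zeta^{m-j},\dots,\zeta^{m-1}$ vanish, and the coefficient of $\zeta^{m-1-j}$ has modulus $j!/(m-1-j)!$. Thus $Q_j$ is the denominator of the $[m-1-j/j]$ Padé approximant of $e^{-\zeta}$. Its zeros $\zeta_{j,1},\dots,\zeta_{j,j}$ are simple and have modulus at most $m^2/4$.*

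**Proof:** Termwise differentiation and Leibniz's rule give, respectively,

$$e^{-\zeta}Q_j=\sum_{a\ge0}\frac{(-\zeta)^a}{a!}\prod_{l=1}^j(m-l-a),\qquad Q_j=\sum_{i=0}^j\binom ji\frac{(m-1-i)!}{(m-1-j)!}\zeta^i.$$

The first formula gives the Taylor coefficients. In the second, consecutive coefficients have ratio $(i+1)(m-1-i)/(j-i)\le m^2/4$, so the Eneström–Kakeya theorem bounds the zeros. They are simple because $Q_j(0)\ne0$ and $\zeta Q_j''+(1-m-\zeta)Q_j'+jQ_j=0$. □

## 2 The convergence of FOM and GMRES near a Jordan block

We first show that a small change of basis nearly diagonalizes the action of polynomials on the block.

**Theorem 1** *Let $\varepsilon\le c$. Then*

$$\tau_{j+1}\le j(m-j)\,\varepsilon^2\tau_j\qquad(1\le j<m).\tag{4}$$

*There are a linear bijection $\Gamma$ of $\Pi_k$ with $\|\Gamma-I\|=O(\varepsilon)$, and numbers $\phi_j$ of modulus one, such that*

$$(\Gamma e_{j-1})(A)w=\tau_j\big(\phi_jx_j+O(\varepsilon)\big)\quad(1\le j\le m),\qquad(\Gamma p)(A)w=0\quad(p\in\mathcal F_m).\tag{5}$$

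*In particular, the nonzero singular values of the map $p(B)u\mapsto p(A)w$, $p\in\Pi_k$, are $\tau_j(1+O(\varepsilon))$.*

**Proof:** Inequality (4) follows from (1), Lemma 1 and

$$\frac{\tau_{j+1}}{\tau_j}=\frac{j(m-j)}{|t|^2}\,\frac{\omega_{j+1}}{\omega_j}\,\frac{\rho_{j-1}}{\rho_j}.\tag{6}$$

For $0\le b<m$ put $E_b=t^b\rho_be_b$. By (3), $E_b(z)=\zeta^be^{-\zeta}+O(\varepsilon)$. For $0\le a<m$, let $M^0_{ab}$ be the coefficient of $\zeta^a$ in $\zeta^be^{-\zeta}$. The nodes $t(\lambda_i-\lambda)$ have modulus at most $\varepsilon$, so Cauchy's formula for divided differences on $|\zeta|=1$ gives

$$E_b[\lambda_1,\dots,\lambda_{a+1}]=t^a\big(M^0_{ab}+O(\varepsilon)\big).$$

Newton's formula reads $p(A)w=\sum_{l<m}p[\lambda_1,\dots,\lambda_{l+1}]\,w_l$. Take the inner product with $x_{m-a}$. The terms with $l>a$ vanish. For $p=E_b$, those with $l<a$ are $O(\varepsilon|t|^a\omega_{m-a})$ by (1). Hence

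$$\langle E_b(A)w,x_{m-a}\rangle=\omega_{m-a}t^aM_{ab},\qquad M=M^0+O(\varepsilon).$$

Consider the submatrix of $M^0$ with rows $m-j,\dots,m-1$ and columns $0,\dots,j-1$. Multiply it on the right by the unit triangular coefficient matrix of $Q_0,\dots,Q_{j-1}$. By Lemma 3 the product is antitriangular with nonzero antidiagonal, so the submatrix is nonsingular.

Consequently, for each $j<m$ there are unique numbers $q_{j0},\dots,q_{jj}$ such that

$$q_{jj}=1,\qquad\sum_{i\le j}M_{ai}q_{ji}=0\quad(m-j\le a<m).$$

They differ by $O(\varepsilon)$ from the coefficients of $Q_j$. Define

$$\Gamma e_j=\frac1{t^j\rho_j}\sum_{i\le j}q_{ji}E_i\quad(j<m),\qquad\Gamma(s^mq)=\pi q\quad(q\in\Pi_{k-m}).\tag{7}$$

Since $|t|^i\rho_i\le\varepsilon|t|^{i+1}\rho_{i+1}$, we have $\|\Gamma e_j-e_j\|=O(\varepsilon)$. Expanding $\pi$ in powers of $s$ gives $\|\pi q-s^mq\|=O(\delta/d)\|s^mq\|$, and $\delta/d\le\varepsilon^2$. Thus $\|\Gamma-I\|=O(\varepsilon)$.

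By construction, $(\Gamma e_j)(A)w$ is orthogonal to $x_1,\dots,x_j$. By Lemma 3, its component along $x_{j+1}$ has modulus $\tau_{j+1}(1+O(\varepsilon))$. For $l>j+1$, its component along $x_l$ is $O(\omega_l|t|^{m-l-j}/\rho_j)$, which is $O(\varepsilon\tau_{j+1})$ by (1). Since $\pi(A)w=0$, this proves (5).

The map in the last assertion is therefore a map with nonzero singular values $\tau_j$, multiplied on both sides by factors $I+O(\varepsilon)$. □

The singular values are nondecreasing in $k$, since the domain of the map grows. If $\mathcal X\perp\mathcal Y$, they are the cotangents of the principal angles between $\mathcal X$ and the Krylov subspace $K^{k+1}(A;r_0)$. Thus $x_j$ is discovered when $\tau_j$ passes through values of order one. By (4), for small $\varepsilon$ this happens to only one vector at a time.

We record two further properties of $\Gamma$. First, by (3) and part 3 of Lemma 1,

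$$\rho_m(\Gamma p)(z)=\pi(z)\big(\langle p,e_m\rangle e^{-\zeta}+O(\varepsilon)\|p\|\big)\qquad(p\in\mathcal F_m).\tag{8}$$

Here $t^m\pi(z)=\zeta^m+O(\varepsilon)$. Downward induction on $j$, using (7) and $|t|^j\rho_j\le\varepsilon|t|^{j+1}\rho_{j+1}$, gives

$$t^j\rho_j(\Gamma p)(z)=\langle p,e_j\rangle e^{-\zeta}Q_j(\zeta)+O(\varepsilon)\|p\|\qquad(p\in\mathcal F_j,\ 0\le j\le m).\tag{9}$$

Second, if $\hat\varepsilon\le c$, then

$$|L(\Gamma p-p)|=O(\hat\varepsilon)\,\|p\|/R_j\qquad(p\in\mathcal F_j,\ 0\le j\le m).\tag{10}$$

For $p=e_j$ with $j<m$, this follows from (7), $|L(e_i)|\le1/R_i$ and Lemma 2. On $\mathcal F_m$ we have $L(\Gamma p)=L(p)$ in case F. In case G we have $L(\Gamma p)=L(p)\prod_i(\lambda_i/\lambda)$, where $\delta/|\lambda|\le\hat\varepsilon^2$. The general case follows by orthogonal decomposition, since $R_j$ is nondecreasing in $j$.

**Theorem 2** *In case G, let $\hat\varepsilon\le c$ and define $S>0$ by*

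$$\frac1{S^2}=\frac1{R_m^2}+\sum_{j=1}^m\frac{R_{j-1}^{-2}-R_j^{-2}}{1+\tau_j^2}.$$

*Then*

$$\sqrt{1-\cos\vartheta}\,\big(1-O(\hat\varepsilon)\big)\le\frac{\|r_k\|}{S}\le\sqrt{1+\cos\vartheta}\,\big(1+O(\hat\varepsilon)\big).$$

**Proof:** Put $N(p)^2=\|p\|^2+\sum_{j=1}^m\tau_j^2|\langle p,e_{j-1}\rangle|^2$. By (2), $\max|L(p)|/N(p)=1/S$. Since the $\tau_j$ decrease, telescoping gives

$$S^{-2}\ge R_j^{-2}/(1+\tau_{j+1}^2)\qquad(0\le j\le m).$$

Apply (10) to the components of $p$ along $e_0,\dots,e_{m-1}$ and $\mathcal F_m$. This gives $|L(\Gamma p-p)|=O(\hat\varepsilon)N(p)/S$, and hence

$$\max|L(\Gamma p)|/N(p)=(1+O(\hat\varepsilon))/S.$$

By Theorem 1,

$$\|(\Gamma p)(B)u\|^2+\|(\Gamma p)(A)w\|^2=(1+O(\varepsilon))N(p)^2.$$

The ratio of $\|(\Gamma p)(A)r_0\|^2$ to the left-hand side lies between $1-\cos\vartheta$ and $1+\cos\vartheta$. The result follows from $1/\|r_k\|=\max|L(\Gamma p)|/\|(\Gamma p)(A)r_0\|$. □

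Theorem 2 also holds during the transitions. Between them we can identify the residual vector itself, by means of one comparison process for each stage.

**Definition 4** *For $0\le j\le m$, let $\mathcal M_j=\mathcal X_j+\mathcal F_j(B)u$, and define $\ell(x+p(B)u)=L(p)$ on this space. The $j$-th comparison vector $y_j$ is the shortest vector of $\mathcal M_j$ with $\ell(y_j)=1$. Put*

$$\chi_j=\operatorname{dist}\big(y_j,\ \mathcal X_j+\mathcal F_{j+1}(B)u\big)/\|y_j\|.$$

Let $P_j$ be the orthogonal projector onto $\mathcal X_j^\perp$, and define $B_j$ on $P_j\mathcal Y$ by $B_jP_j=P_jB$. This operator is similar to $B$, and equals $B$ if $\mathcal X\perp\mathcal Y$. In case G, $y_j$ is the residual after $k-j$ GMRES steps for $B_j$, started with $(I-B_j/\lambda)^jP_ju$. Unlike the comparison process of [15], this one does not start from a FOM residual.

**Theorem 3** *Let $0\le j\le m$ and*

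$$\eta_j=\frac1{\sin\vartheta}\Big(\hat\varepsilon+\tau_{j+1}+\frac{R_j}{R_{j-1}\tau_j}\Big),$$

*where the last term is omitted for $j=0$. If $\eta_j\le c$, then in both cases*

$$\|p_k(A)r_0-y_j\|=O(\eta_j)\,\|y_j\|.$$

**Proof:** Write $y\in\mathcal M_j$ as $\sum_{i\le j}\xi_ix_i+p(B)u$. Then $|\xi_i|$ and $\|p\|$ are at most $\|y\|/\sin\vartheta$. The formula

$$p^y=\sum_{i=1}^j\frac{\xi_i}{\phi_i\tau_i}\Gamma e_{i-1}+\Gamma p\tag{11}$$

defines a linear bijection from $\mathcal M_j$ to $\Pi_k$. Put $Uy=p^y(A)r_0$.

By (6) and Lemma 2, $R_i\tau_{i+1}=O(\hat\varepsilon^2)R_{i-1}\tau_i$. Thus $R_{i-1}\tau_i\ge R_{j-1}\tau_j$ for $i\le j$. Using also $R_j\ge R_{j-1}$, we obtain from Theorem 1 and (10)

$$\|Uy-y\|=O(\eta_j)\|y\|,\qquad|L(p^y)-\ell(y)|=O(\eta_j)\|y\|/R_j.\tag{12}$$

Let $y_*$ correspond to $p_k$. Since $\|\ell\|=1/\|y_j\|\ge1/R_j$, we have

$$\frac1{\|Uy_*\|}=\max_y\frac{|L(p^y)|}{\|Uy\|}=\frac{1+O(\eta_j)}{\|y_j\|}.$$

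The optimality conditions of the two minimization problems are

$$\langle Uy,Uy_*\rangle=L(p^y)\|Uy_*\|^2,\qquad\langle y,y_j\rangle=\ell(y)\|y_j\|^2\qquad(y\in\mathcal M_j).$$

Subtracting and using (12) gives $|\langle y,y_*-y_j\rangle|=O(\eta_j)\|y\|\|y_j\|$. Therefore

$$\|y_*-y_j\|=O(\eta_j)\|y_j\|,\tag{13}$$

and the first estimate in (12) completes the proof. □

We can now locate the Ritz values and the harmonic Ritz values.

**Theorem 4** *Let $1\le j\le m$ and $\sigma_j=\rho_j|t|^{2j-m}/\omega_j$. In either case, suppose that*

$$\hat\varepsilon+\sigma_j+\tau_{j+1}\le c\,\chi_j\sin\vartheta,$$

*and put $\Delta=(\varepsilon+\sigma_j)/(\chi_j\sin\vartheta)$. Then $p_k$ has exactly $j$ zeros $\theta_1,\dots,\theta_j$ in the disc $|z-\lambda|\le m^2/|t|$.*

*If $j<m$, they can be numbered so that*

$$t(\theta_i-\lambda)=\zeta_{j,i}+O(\Delta),\qquad\sum_{l>j}\frac1{\theta_l-\lambda}=t\,(1+O(\Delta)),$$

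*where the sum runs over the other zeros of $p_k$. If $j=m$, then*

$$|\pi(\theta_i)|=O\Big(\frac{\rho_m}{\omega_m\chi_m\sin\vartheta}\Big).$$

**Proof:** Lemma 2 gives $R_j/(R_{j-1}\tau_j)=O(\hat\varepsilon\sigma_j)$. Hence $\eta_j=O(c)\chi_j$, and Theorem 3 applies if the present $c$ is small enough. Write $y_*=\sum_{i\le j}\xi_ix_i+p(B)u$ and $a=\langle p,e_j\rangle$. By (13),

$$|a|=\operatorname{dist}(p,\mathcal F_{j+1})\ge\operatorname{dist}\big(y_*,\mathcal X_j+\mathcal F_{j+1}(B)u\big)\ge\tfrac12\chi_j\|y_j\|.$$

Also $|\xi_i|$ and $\|p\|$ are at most $2\|y_j\|/\sin\vartheta$. For $i\le j$, (9) and (1) give

$$\frac{t^j\rho_j(\Gamma e_{i-1})(z)}{\tau_i}=O\Big(\frac{|t|^j\rho_j}{|t|^{m-i}\omega_i}\Big)=O(\sigma_j).$$

Inserting this and (9) into (11), we find

$$a^{-1}t^j\rho_j\,p_k(z)=e^{-\zeta}Q_j(\zeta)+O(\Delta)\qquad(|\zeta|\le m^2).\tag{14}$$

Rouché's theorem gives the number of zeros. For $j<m$ it also gives their positions, because the zeros of $Q_j$ are simple.

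For $j<m$, divide (14) by $\prod_{i\le j}(\zeta-t(\theta_i-\lambda))$. The quotient is $e^{-\zeta}+O(\Delta)$ on $|\zeta|=m^2$, and hence throughout the disc. Its logarithmic derivative at $\zeta=0$ is therefore $-1+O(\Delta)$. This is the assertion about the other zeros.

For $j=m$, using (8) for the last term of (11) gives

$$a^{-1}t^m\rho_m\,p_k(z)=t^m\pi(z)\big(e^{-\zeta}+O(\Delta)\big)+O\Big(\frac{\sigma_m}{\chi_m\sin\vartheta}\Big).$$

Now set $z=\theta_i$. □

For $j<m$, (1) gives $\sigma_j\tau_{j+1}=O(\varepsilon)$. If $\chi_j\sin\vartheta$ is bounded below, the Padé law thus holds throughout the window $\hat\varepsilon\ll\tau_{j+1}\ll1$. The next lemma gives bounds for $\chi_j$ that do not depend on $k$ or $u$.

**Lemma 4** *In case F, $\chi_j\ge\operatorname{dist}(\lambda,W(B_j))/\|B_j-\lambda\|$. In case G, $\chi_j^2\ge1-|\lambda|^2/(d\sin\vartheta)^2$.*

**Proof:** Since $y_j\perp\mathcal X_j$, the number $\chi_j$ is the sine of the angle between $y_j$ and $P_j\mathcal F_{j+1}(B)u$. Each vector of this space has the form $(B_j-\lambda)v$, where $v=P_jq(B)u$ and $q\in s^j\Pi_{k-j-1}$.

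In case F, optimality gives $v\perp y_j$. Bessel's inequality then yields

$$\sin\angle\big((B_j-\lambda)v,y_j\big)\ge\cos\angle\big((B_j-\lambda)v,v\big),$$

which implies the first bound.

In case G, optimality gives $B_jv\perp y_j$, so $|\langle(B_j-\lambda)v,y_j\rangle|\le|\lambda|\|v\|\|y_j\|$. The second bound follows from $\|(B_j-\lambda)v\|\ge d\sin\vartheta\,\|v\|$. □

The theorems allow distinct eigenvalues $\lambda_i$, at the cost of the term $\delta|t|$ in $\varepsilon$. A diagonalizable cluster thus obeys the same laws as a Jordan block as long as $\varepsilon$ is small, which requires $\delta\ll1/|t|\ll\nu$. In that range, this accounts for the observation in [15] that the two situations look alike.

## 3 Model problems

We now fix $A$, $u$ and $w$, take $\delta=0$, and consider $r_0=u+\gamma w$ with $\gamma>0$. The angle $\vartheta$ is arbitrary. Constants in this section may depend on $A$, $u$ and $w$, but not on $k$ or $\gamma$.

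We assume that $u$ generates an infinite-dimensional space, and take its closure as $\mathcal Y$. Let $\varphi_k$ be the orthonormal Arnoldi polynomials of $B$ and $u$. Our hypothesis is the following.

**(H)** *On closed discs centred at $0$ and $\lambda$, the $\varphi_k$ have no zeros for large $k$, and $\varphi_{k-1}/\varphi_k$ converges uniformly to a function $\psi$ with $0<|\psi|<1$. Moreover $\psi'(\lambda)\neq0$ and $\psi(0)\ne\psi(\lambda)$.*

We put

$$\alpha=|\psi(\lambda)|,\qquad\beta=\left|\frac{\psi(0)-\psi(\lambda)}{1-\overline{\psi(\lambda)}\psi(0)}\right|.$$

**Lemma 5** *Under (H), the following hold as $k\to\infty$.*

1. *We have $t/k\to\psi'(\lambda)/\psi(\lambda)$, and hence $\hat\varepsilon=O(1/k)$.*
2. *The numbers $\rho_j|\varphi_k(\lambda)|$ and $R_j|L(\varphi_k)|$ have positive limits. The ratio $R_j/R_{j+1}$ tends to $\beta$ in case G and to $\alpha$ in case F.*
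3. *There are linear maps $x\mapsto h_x$ from $\mathcal X$ to $\mathcal Z_k=\{h\in\mathcal F_m:h(0)=0,\ \deg h<k\}$ such that $\|x^\parallel-h_x(B)u\|=o(1)\|x\|$. Here $x^\parallel$ is the orthogonal projection of $x$ onto $\mathcal Y$.*

**Proof:** Let $v_k(z)=(\varphi_{k-i}(z)/\varphi_k(z))_{i\ge0}$, with zero entries for $i>k$. By (H), these entries are bounded by $Cq^i$ for some $q<1$. Thus $v_k\to(\psi^i)_{i\ge0}$ in $\ell^2$, uniformly on the discs. By Cauchy's formula, the derivatives at $\lambda$ converge too.

The reproducing kernel formula gives

$$g_0(z)=\frac{\varphi_k(z)}{\varphi_k(\lambda)}\,\frac{\langle v_k(z),v_k(\lambda)\rangle}{\|v_k(\lambda)\|^2}.$$

Hence $t=-g_0'(\lambda)=-\varphi_k'(\lambda)/\varphi_k(\lambda)+O(1)$. The increments of $-\varphi_k'/\varphi_k$ tend to $\psi'/\psi$, which proves part 1.

Associate $p=\sum b_i\varphi_{k-i}$ isometrically with $f(\xi)=\sum b_i\xi^i$ in the Hardy space $H^2$. The functionals

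$$(p/\varphi_k)^{(i)}(\lambda)\quad(0\le i\le m),\qquad p(0)/\varphi_k(0),\qquad b_0$$

converge in norm to the linearly independent functionals

$$(f\circ\psi)^{(i)}(\lambda),\qquad f(\psi(0)),\qquad f(0).$$

The space $\mathcal F_j$ is the common kernel of the first $j$ functionals. The norm of any other functional on $\mathcal F_j$ is its distance from their span, and therefore has a positive limit. This gives the positive limits in part 2.

In the limit, $f$ has a zero of order $j$ at $\psi(\lambda)$. Dividing by the corresponding Blaschke factor shows that

$$\frac1{R_j|L(\varphi_k)|}\to\frac1{\sqrt{1-|\xi|^2}}\left|\frac{\xi-\psi(\lambda)}{1-\overline{\psi(\lambda)}\xi}\right|^j,$$

where $\xi=\psi(0)$ in case G and $\xi=0$ in case F. This completes part 2.

For part 3, let $h_x(B)u$ be the orthogonal projection of $x$ onto $\mathcal Z_k(B)u$. By the convergence just proved, $\Pi_k\ominus\mathcal Z_k$ has an orthonormal basis of fixed size whose sequences $(b_i)$ converge in $\ell^2$. The sequence $(\langle x,\varphi_{k-i}(B)u\rangle)_i$ tends weakly to zero. Hence the component of $x$ in $(\Pi_k\ominus\mathcal Z_k)(B)u$ tends to zero. So does the distance from $x^\parallel$ to $\Pi_k(B)u$. The convergence is uniform for $\|x\|=1$, because $\mathcal X$ is finite-dimensional. □

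The shape of a bulge is given by

$$V(\tau)=\left(1+\frac{(1-\alpha^2)(1-\beta^2)\tau^2}{(1+\alpha^2\tau^2)(1+\beta^2\tau^2)}\right)^{1/2}.$$

This function tends to one at $0$ and $\infty$, and has a single maximum, of height $(1+\alpha\beta)/(\alpha+\beta)$.

**Theorem 5** *Assume (H), and let $r_k'$ be the GMRES residual for $B$ and $u$. There are constants $C_j>0$ such that the following hold with*

$$\bar\tau_j(k)=C_j\,\gamma\,k^{m+1-2j}|\varphi_k(\lambda)|.$$

1. *As $k\to\infty$, uniformly in $\gamma>0$,*
$$\frac{\|r_k\|^2}{\|r_k'\|^2}=(1+o(1))\prod_{j=1}^m\frac{1+\bar\tau_j^2}{1+\beta^2\bar\tau_j^2},\qquad\frac{\|r_k\|}{\|r_{k-1}\|}=|\psi(0)|\prod_{j=1}^mV(\bar\tau_j)+o(1).$$

2. *Let $k_j$ be the first $k>m$ with $\bar\tau_j(k)\ge1$. As $\gamma\to0$,*
$$k_j\sim\frac{\log(1/\gamma)}{\log(1/\alpha)},\qquad k_{j+1}-k_j\sim\frac{2\log k_1}{\log(1/\alpha)}\quad(j<m).$$

3. *Let $1\le j<m$ and $0<\kappa<1/2$, and take $k=k_{j+1}-\lfloor\kappa(k_{j+1}-k_j)\rfloor$. For small $\gamma$, exactly $j$ Ritz values lie within $m^2/|t|$ of $\lambda$. Suitably numbered, they satisfy*
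$$k(\theta_i-\lambda)\to\zeta_{j,i}\,\psi(\lambda)/\psi'(\lambda)\qquad(\gamma\to0).$$
*The same holds for the harmonic Ritz values.*

**Proof:** For part 1, we first reduce to orthogonal subspaces. Given $p\in\Pi_k$, put $x=\gamma p(A)w$. The map $p\mapsto p-h_x$ preserves $p(0)$, and it is bijective because $h_x(A)w=0$. By Lemma 5,

$$\|(p-h_x)(A)r_0\|^2=(1+o(1))\big(\|p\|^2+\operatorname{dist}(x,\mathcal Y)^2\big).$$

Up to a factor $1+o(1)$, the residual norms are therefore those for the orthogonal sum of $\mathcal Y$ and $\mathcal X$, with $\mathcal X$ normed by $\operatorname{dist}(\cdot,\mathcal Y)$.

By Lemma 5, the weights of this orthogonal problem are $(1+o(1))\bar\tau_j$ for suitable constants $C_j$. Theorem 2 gives

$$\frac{\|r_k'\|^2}{\|r_k\|^2}=\beta^{2m}+\sum_{i=1}^m\frac{\beta^{2i-2}-\beta^{2i}}{1+\bar\tau_i^2}+o(1).$$

The ratios $\bar\tau_i/\bar\tau_{i+1}$ are constant multiples of $k^2$. At each step there is thus an index $j$ such that $1/\bar\tau_i=O(1/k)$ for $i<j$ and $\bar\tau_i=O(1/k)$ for $i>j$. The last expression then equals

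$$\beta^{2j-2}\,\frac{1+\beta^2\bar\tau_j^2}{1+\bar\tau_j^2}+o(1)=\prod_{i=1}^m\frac{1+\beta^2\bar\tau_i^2}{1+\bar\tau_i^2}+o(1).$$

The product is at least $\beta^{2m}$, so the first formula follows. The second is obtained by dividing consecutive instances of the first, using $\|r_k'\|/\|r_{k-1}'\|\to|\psi(0)|$ and $\bar\tau_j(k-1)/\bar\tau_j(k)\to\alpha$.

For part 2, note that $k_j\to\infty$ and $\log\bar\tau_j(k)=\log\gamma+k\log(1/\alpha)+o(k)$. This gives the first relation. At step $k_j$ the weight $\bar\tau_{j+1}$ is of exact order $k_j^{-2}$, and each further step multiplies it by $1/\alpha+o(1)$. This gives the second.

For part 3 we return to the original inner product, in which $\tau_j/\bar\tau_j$ has a positive limit. At the stated step, $\bar\tau_{j+1}=k^{-2\kappa+o(1)}$. Hence $\tau_{j+1}\to0$ and $\sigma_j=O(\varepsilon/\tau_{j+1})\to0$.

It remains to bound $\chi_j$ from below. Let $i\in\{j,j+1\}$ and $y=x+p(B)u$, with $x\in\mathcal X_j$ and $p\in\mathcal F_i$. Since $L(h_x)=0$,

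$$|L(p)|R_i\le\|p+h_x\|\le\|p(B)u+x^\parallel\|+o(1)\|x\|\le(1+o(1))\|y\|.$$

Together with the choice $x=0$, this shows that $\ell$ has norm $(1+o(1))/R_i$ on $\mathcal X_j+\mathcal F_i(B)u$. The vector $y_j/\|y_j\|^2$ represents $\ell$, so

$$1-\chi_j^2=(1+o(1))R_j^2/R_{j+1}^2.$$

The limit is $\beta^2$ in case G and $\alpha^2$ in case F. Both are less than one, so Theorem 4 applies with $\Delta\to0$. □

The block therefore produces $m$ separated bulges of the same shape, and each costs a factor $1/\beta$ in the residual norm. A semisimple multiple eigenvalue has $m=1$ and produces one. This is the contrast between Figures 3 and 4 of [15].

As a first example, let $B$ be Hermitian. Suppose that the spectral measure of $u$ has support $[a,b]$ and positive density almost everywhere there. Rakhmanov's theorem [11] states that $\varphi_{k-1}/\varphi_k$ then converges locally uniformly off $[a,b]$. The limit maps the complement of $[a,b]$ conformally onto the unit disc and vanishes at infinity. Thus (H) holds whenever $0$ and $\lambda$ are distinct points outside $[a,b]$.

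Take $[a,b]=[4,100]$, $\lambda=1$ and $m=3$, a continuous analogue of the experiment in [15]. Between the bulges the reduction factor tends to $2/3$. Each limiting profile peaks at $19/21$, and $1/\beta\approx14.4$. In the two windows of Theorem 5, the Ritz values near $\lambda$ are, up to $o(1/k)$,

$$1-\frac{2\sqrt{297}}k\qquad\text{and then}\qquad1+\frac{(-1\pm\mathrm i)\sqrt{297}}k.$$

They lie on the side of $\lambda$ away from the rest of the spectrum.

As a second example, let $B$ be $bI$ plus the unilateral shift, and let $u$ be the first unit vector. This is an infinite version of the last example of [15]. Here $\varphi_k=(z-b)^k$, so (H) holds with $\psi=1/(z-b)$ if $|b|>1$, $|\lambda-b|>1$ and $\lambda\ne0$.

A last example shows that a spectral gap alone does not separate the arrivals. Take a standard block of size two, orthogonal to $\mathcal Y$, with $w$ its last unit vector. Let $B-\lambda=\operatorname{diag}(C,-C)$ with $C$ invertible, and let $u=(v,v)$. Even and odd polynomials in $s$ are then orthogonal, so $g_0$ is even and $t=0$. The two singular values of the map in Theorem 1 are $\gamma/\rho_0$ and $\gamma/\rho_1$. For odd $k$ we have $\deg g_0<k$, and hence $d\le\rho_1/\rho_0\le\|C\|$. Their ratio stays bounded however late the block is found.

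## 4 Conclusions

When the parameter $\hat\varepsilon$ is small, GMRES removes a Jordan block in $m$ separate stages, each with its own comparison process. Near the eigenvalue, the iteration polynomial looks like an exponential times a polynomial of low degree. Suppressing the $j$ largest components of the chain is then a Padé condition. In the windows of Theorem 4, the Ritz values consequently follow an antidiagonal of the Padé table.

The intermediate stages fall within this theory only if they occur after $\hat\varepsilon$ has become small, as happens when the block is weakly present in $r_0$. We have not estimated the constants, and make no quantitative claim for the particular matrix of order 100 in [15]. We have also not determined the paths of the Ritz values between consecutive Padé configurations, or the corresponding local law when $t$ vanishes by symmetry.
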